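# How Many Preselected Axes Are Needed to Test Diagonal Anisotropy by Cumulative Sums?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Olenko recently proposed score and cumulative sum (CUSUM) tests of isotropy for one full-sky realisation of a Gaussian spherical field. Their consistency results require the preferred axis of the alternative to be known. This paper studies the case in which that axis is unknown and the statistics are computed from $L$ multipoles about $r$ preselected axes. Any two axes leave both tests inconsistent, while an explicit triple makes the CUSUM test consistent against every continuous nonconstant variance profile about every axis. Matching lower and upper bounds are obtained for profiles of Sobolev smoothness $s>2$ and tests that read the CUSUM curves with a polynomially small tolerance in a specified range. For almost every choice of $r\ge3$ axes, the minimax separation rate of these tests is
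$$L^{-s/(s+a_r)+o(1)},\qquad a_r=\frac12+\max\Big\{\frac14,\frac3{r-2}\Big\}.$$
Thus, the exponent improves up to $r=14$ and then stays constant. In this class of tests, no bounded number of axes improves on the value $a_{14}=3/4$, but three axes that coalesce as $L$ grows attain it.

## 1 Introduction

Searches for a preferred direction are a recurring theme in the analysis of spherical data. A well-known example is the "axis of evil" in the cosmic microwave background (Land and Magueijo 2005). Only one sky can be observed, so procedures based on replicated fields, such as that of Sahoo et al. (2019), are not available there.

Durastanti et al. (2026) classified anisotropic spherical fields. For one of the classes, Khan and Olenko (2026) introduced the model $\mathbb E|a_{\ell m}|^2=C_\ell\, g(m/\ell)$ with uncorrelated harmonic coefficients. They constructed score and CUSUM tests of the constancy of $g$ that do not depend on the unknown spectrum $C_\ell$. The order $m$ refers to an axis chosen in advance, and consistency was proved when this is the true axis.

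In applications the true axis is rarely known. The simplest remedy, which keeps the statistics and their exact calibration, is to repeat the computation about a few preselected axes. This paper establishes how far that remedy can go. Methods that directly estimate off-diagonal covariances, such as those of Pullen and Kamionkowski (2007), are outside its scope.

Several ingredients come from other areas. The effect of a change of axis is described by a classical identity for spin matrices (Meckler 1958; Schwinger 1977), and its quadratic case is the magic angle of magnetic resonance. Newton and Young (1968) studied the recovery of an arbitrary spin density matrix from its diagonals, for which the number of axes grows with the dimension. Random-sign priors and weighted quadratic statistics are standard in minimax testing for direct and inverse problems (Ingster and Suslina 2003; Ingster et al. 2012). Small denominators of spherical multipliers at one fixed angle were studied by Rubin (2000) and Han and Rahimi (2026).

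The present problem requires control of $r$ such multipliers simultaneously, uniformly over the unknown axis. To our knowledge, neither this estimate (Theorem 4) nor the resulting testing rates (Theorems 2 and 3) have been obtained before.

## 2 Theoretical background

This section collects the notation and tools used below. The symbols $c,C$ denote positive constants that do not depend on the degrees or on $L$, and $\sigma$ is the uniform probability measure on $\mathbb S^2$.

The Legendre polynomials satisfy, for $k\ge1$ and $0<\theta<\pi$,
$$|P_k(\cos\theta)|+k^{-1}|\partial_\theta P_k(\cos\theta)|\le C(1+k\sin\theta)^{-1/2},\tag{1}$$
$$P_k(\cos\theta)=\sqrt{\frac2{\pi k\sin\theta}}\Big\{\cos\Big(\big(k+\tfrac12\big)\theta-\frac\pi4\Big)+O\Big(\frac1{k\sin\theta}\Big)\Big\},\tag{2}$$
see Szegő (1975, Theorems 7.32.2 and 8.21.13). The function $P_k^2+(1-x^2)P_k'^2/(k^2+k)$ has derivative $2xP_k'^2/(k^2+k)$. Hence, for even $k$,
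$$P_k(\cos\theta)^2+k^{-2}\big(\partial_\theta P_k(\cos\theta)\big)^2\ge P_k(0)^2\ge c/k.\tag{3}$$

Put $\phi_k=\sqrt{2k+1}\,P_k$. For an even function $f=\sum_{k\ge2}f_k\phi_k$, let $\|f\|_s^2=\sum k^{2s}f_k^2$. Then $\|f\|_\infty\le C\|f\|_s$ for $s>1$.

Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$, of dimension $N_\ell=2\ell+1$. The angular momentum $J_e$ about $e\in\mathbb S^2$ has eigenvalues $-\ell,\dots,\ell$ on the complexification of $\mathcal H_\ell$. Its even functions are real symmetric operators on $\mathcal H_\ell$. Write
$$\tau(A)=\operatorname{tr}A/N_\ell,\qquad |A|^2=\tau(A^{\mathsf T}A),\qquad A^\circ=A-\tau(A)I.$$
The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$.

Let $t_0,\dots,t_{2\ell}$ be the orthonormal polynomials, with positive leading coefficients, of the uniform distribution on $\{m/\ell:|m|\le\ell\}$. Set $T^e_{k\ell}=t_k(J_e/\ell)$ for $k\le2\ell$ and $T^e_{k\ell}=0$ otherwise. Define $\mathsf T^e_\ell f=\sum_kf_kT^e_{k\ell}$.

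**Lemma 1.** *For $j,k\le2\ell$ and $n,e\in\mathbb S^2$,*
$$\tau(T^n_{k\ell}T^e_{j\ell})=\delta_{kj}P_k(n\cdot e).\tag{4}$$
*For $s>2$ and even $f$ with zero mean,*
$$|f(J_e/\ell)-\mathsf T^e_\ell f|\le C_s\|f\|_s/\ell.\tag{5}$$

**Lemma 2.** *Let $y$ be uniform on the sphere of radius $\sqrt N$ in $\mathcal H_\ell$, where $N=N_\ell$. Let $A,\Delta$ be symmetric and traceless, with the spectrum of $\Sigma=I+\Delta$ in a fixed compact subset of $(0,\infty)$. Put $w=\min(|A|\,\|\Delta\|,\|A\|\,|\Delta|)$. Then $y^{\mathsf T}Ay$ is centred, and*
$$N\frac{y^{\mathsf T}\Sigma^{1/2}A\Sigma^{1/2}y}{y^{\mathsf T}\Sigma y}=y^{\mathsf T}Ay+\operatorname{tr}(A\Delta)+R,$$
*where, for every $p\ge2$,*
$$\|y^{\mathsf T}Ay\|_{L^p}\le C_p\sqrt N|A|,\qquad\|R\|_{L^p}\le C_p\sqrt N\,w,\qquad|\mathbb ER|\le Cw.$$

Both lemmas are proved in the appendices. Formula (4) is the classical identity mentioned in the introduction.

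Finally, let $\Delta,\Delta'$ be independent copies of a random symmetric matrix of norm at most $1/2$. By Gaussian integration and the logarithmic series, the $\chi^2$-divergence of the mixture of the laws $\mathcal N(0,I+\Delta)$ from $\mathcal N(0,I)$ satisfies
$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-1/2}\le\mathbb E\exp\big(\tfrac12\operatorname{tr}(\Delta\Delta')+\|\Delta\Delta'\|_F^2\big).\tag{6}$$

## 3 Diagonal model with an unknown axis

**Definition 1.** Let $n\in\mathbb S^2$ and let $g$ be a positive even continuous function on $[-1,1]$. Under $\mathbb P_{n,g}$, the multipoles $\xi_\ell\in\mathcal H_\ell$ of the field are independent, with laws $\mathcal N(0,C_\ell\, g(J_n/\ell))$ and unknown $C_\ell>0$. The isotropic case $g\equiv1$ is denoted by $\mathbb P_0$.

The multipoles $1\le\ell\le L$ are observed. The normalised power $p^e_{\ell m}$ is the fraction of $|\xi_\ell|^2$ in the eigenspace $|J_e|=m$. For traceless symmetric operators $A=(A_\ell)$, set
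$$S(A)=\frac1{\sqrt{2V_L}}\sum_{\ell=1}^LN_\ell\frac{\xi_\ell^{\mathsf T}A_\ell\xi_\ell}{|\xi_\ell|^2},\qquad V_L=\sum_{\ell=1}^L\frac{N_\ell^2}{N_\ell+2}\sim L^2.$$
For an even function $h$, write $S^e(h)$ when $A_\ell=h(J_e/\ell)^\circ$. These statistics do not depend on $C_\ell$, so we take $C_\ell=1$ for $\ell\le L$.

Up to scaling, the $S^e(h)$ are the scores of Khan and Olenko (2026) about $e$. Their CUSUM curve is $Z^e_L(u)=S^e(\mathbf 1_{[-u,u]})$. It determines the scores, because for $h\in C^1[0,1]$
$$S^e(h)=-\int_0^1h'(u)Z_L^e(u)\,du.\tag{7}$$
For a configuration $E=(e_1,\dots,e_r)$, let $\mathbf Z_L=(Z_L^{e_1},\dots,Z_L^{e_r})$, with the supremum norm over axes and arguments.

A field whose multipole covariances are proportional to $I+\Delta_\ell$, with $\operatorname{tr}\Delta_\ell=0$, is obtained by applying $(I+\Delta_\ell)^{1/2}$ to the multipoles of an isotropic field. Statistics of that isotropic field carry the superscript $0$. Lemma 2 and the Marcinkiewicz–Zygmund inequality give
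$$\Big\|S(A)-S^0(A)-\frac{\sum_\ell\operatorname{tr}(A_\ell\Delta_\ell)}{\sqrt{2V_L}}\Big\|_{L^p}\le\frac{C_p}L\Big\{\Big(\sum_\ell N_\ell w_\ell^2\Big)^{1/2}+\sum_\ell w_\ell\Big\}.\tag{8}$$

Fix $s>2$. Let $\mathcal G(\varepsilon)$ consist of the profiles $g=1+f$, where $f$ is even with zero mean and
$$\tfrac12\le g\le2,\qquad\|f\|_s\le1,\qquad\|f\|_0\ge\varepsilon.$$
For such profiles $\Delta_\ell=f(J_n/\ell)^\circ/\tau(g(J_n/\ell))$. As $\mathsf T^n_\ell f$ is traceless, (5) implies
$$|\Delta_\ell-\mathsf T^n_\ell f|\le C/\ell.\tag{9}$$

**Definition 2.** The minimax risk with tolerance $\eta$ is
$$R_L(E,\varepsilon,\eta)=\inf_{\mathcal R}\Big\{\mathbb P_0\big(\operatorname{dist}(\mathbf Z_L,\mathcal R)\le\eta\big)+\sup_{n\in\mathbb S^2,\ g\in\mathcal G(\varepsilon)}\mathbb P_{n,g}\big(\operatorname{dist}(\mathbf Z_L,\mathcal R^c)\le\eta\big)\Big\}.$$
The infimum is over all rejection regions $\mathcal R$ in the space of $r$-tuples of bounded measurable curves.

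**Remark 1.** A test may combine the curves in any way, but its decision must survive errors of size $\eta$ in them. This restriction is part of Theorems 2 and 3. It excludes the use of the jumps of order $1/L$, which reveal each individual $p^e_{\ell m}$ with $\ell>L/2$ and $\gcd(\ell,m)=1$.

## 4 Testing isotropy about preselected axes

This section first treats fixed alternatives and then derives the separation rates.

### 4.1 Two and three axes

**Theorem 1.**

*(a) For any $e_1,e_2$ there is $n$ with $(n\cdot e_1)^2=(n\cdot e_2)^2=1/3$. For this $n$ and $g(x)=1+tx^2$, $0<t\le10$, the curves about $e_1,e_2$ satisfy $\mathbb E\|\mathbf Z_L-\mathbf Z_L^0\|_\infty\le Ct$ for all $L$.*

*(b) If, in addition, $t=o(L^{-1/2})$, then the total variation distance between the laws of the whole array $(p^{e_1}_{\ell m})$ under $\mathbb P_{n,g}$ and $\mathbb P_0$ tends to zero.*

*(c) Let $e_2,e_3$ be one radian apart and let $e_1$ be orthogonal to both. For every $n$ and every nonconstant $g$ in Definition 1, there is $c>0$ such that $\mathbb P_{n,g}(\|\mathbf Z_L\|_\infty\ge cL)\to1$.*

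By (a) and (7), the CUSUM statistic and every score statistic with a fixed $C^1$ basis stay bounded in probability about both axes. The case $t=10$ is a rotation of the alternative simulated by Khan and Olenko. The null limit laws are continuous, so for small fixed $t$ the asymptotic power of each test is arbitrarily close to its level. By (c), three CUSUM tests with a Bonferroni correction are consistent.

**Proof of (a).** After a change of sign, the angle between $e_1$ and $e_2$ is at most $\pi/2$. The circles of radius $\arccos(1/\sqrt3)>\pi/4$ about them therefore meet, which gives $n$.

The operator $\Delta_\ell$ is a multiple of $T^n_{2\ell}$ and $\|\Delta_\ell\|\le t$. Since $P_2(n\cdot e_i)=0$, (4) shows that $\operatorname{tr}(A\Delta_\ell)=0$ for every function $A$ of $J_{e_i}$.

Fix $i$ and order the $M\le2L^2$ pairs $(\ell,m)$, $m\ge0$, by the value of $m/\ell$. For a set $\mathcal I$ of pairs, let $A_\ell$ be the traceless part of the corresponding spectral projection of $|J_{e_i}|$. Let $R(\mathcal I)$ be the sum over $\ell$ of the remainders in Lemma 2. It is additive in $\mathcal I$, and
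$$|\mathbb ER(\mathcal I)|\le CtL,\qquad\|R(\mathcal I)-\mathbb ER(\mathcal I)\|_{L^4}\le Ct\sqrt{\#\mathcal I}.$$
Every initial segment is a union of dyadic blocks, at most one of each length. The maximum of the centred remainders over blocks of length $2^j$ has $L^4$ norm at most $Ct(M/2^j)^{1/4}2^{j/2}$. The sum over $j$ is at most $CtL$. Division by $\sqrt{2V_L}$ proves (a).

**Proof of (b).** Put $\Delta=\bigoplus_\ell\Delta_\ell$. Let $O=\bigoplus O_{\ell m}$ consist of independent Haar orthogonal transformations of the eigenspaces of $|J_{e_1}|$. Applying $O$ to the data does not change the array. Hence it suffices to use (6) for $O\Delta O^{\mathsf T}$.

The diagonal blocks of $\Delta$ are traceless, so $\mathbb E\,O\Delta O^{\mathsf T}=0$. The operator $J_n^2$ changes $m$ by at most two. Changing one $O_{\ell m}$ therefore changes $\operatorname{tr}(O\Delta O^{\mathsf T}\Delta)$ by at most $Ct^2$. The bounded differences inequality gives $1+\chi^2\le\exp(CL^2t^4)\to1$.

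**Proof of (c).** Rescale $g$ so that $g=1+f$ with $f$ of zero mean, and choose $k$ with $f_k\ne0$. The numbers $x_i=n\cdot e_i$ satisfy
$$(1-x_1^2)(1-\cos^21)=x_2^2-2x_2x_3\cos1+x_3^2.$$
If all three were zeros of $P_k$, they would be algebraic and $|x_1|<1$. This contradicts the transcendence of $\cos1$. Thus $P_k(x_i)\ne0$ for some $i$.

By Lemma 1 and uniform polynomial approximation of $f$, one has $\tau(\phi_k(J_{e_i}/\ell)\Delta_\ell)\to f_kP_k(x_i)$. By (8), $S^{e_i}(\phi_k)/L$ converges in probability to $f_kP_k(x_i)/\sqrt2\neq0$. Now apply (7). ∎

**Remark 2.** The direction reported by Land and Magueijo (2005) is about $30^\circ$ from the Galactic pole, and $P_4(\cos30^\circ)=3/128$. A degree-four profile about that direction is thus almost absent from the mean of the curve computed in Galactic coordinates.

### 4.2 Separation rates

**Definition 3.** A configuration $E$, possibly depending on $L$, has *index* $a$ if, whenever $L^{-s/(s+a)}\le\eta_L\le L^{-1/(s+a)}$,
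$$R_L(E,L^{-b},\eta_L)\longrightarrow\begin{cases}0,&0<b<s/(s+a),\\1,&b>s/(s+a).\end{cases}$$

**Theorem 2.** *Let $s>2$.*

*(a) Let $E_L$ be any configurations of $O(L^\beta)$ axes, $0\le\beta\le1$, and put $b_\beta=(4+2\beta)s/(4s+3)$. If $b>b_\beta$ and $\eta_L\ge L^{-b_\beta}$, then $R_L(E_L,L^{-b},\eta_L)\to1$.*

*(b) Let $e_2,e_3$ lie at distance $c_0L^{-1/(s+3/4)}$ from $e_1$ in perpendicular directions, where $c_0>0$ is a sufficiently small absolute constant. This triple has index $3/4$.*

**Theorem 3.** *Let $r\ge3$. For $\sigma^r$-almost every $E$ and every $s>2$, the configuration $E$ has index*
$$a_r=\frac12+\max\Big\{\frac14,\frac3{r-2}\Big\}.$$

Table 1 lists some values. The single tolerance $\eta_L=L^{-4/11}$ is admissible in all cases of both theorems.

*Table 1. Index of almost every configuration of $r$ axes.*

| $r$ | 3 | 4 | 5 | 6 | 8 | 10 | $\ge14$ |
|---|---|---|---|---|---|---|---|
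| $a_r$ | 7/2 | 2 | 3/2 | 5/4 | 1 | 7/8 | 3/4 |

From now on, $k$ runs over positive even integers, and $G_k=(P_k(e_i\cdot e_j))_{i,j\le r}$.

**General lower bound.** Let $\Pi T^n_{k\ell}$ be the orthogonal projection of $T^n_{k\ell}$ onto the span of $T^{e_1}_{k\ell},\dots,T^{e_r}_{k\ell}$. By (4), the norm $\nu_k(n)=|\Pi T^n_{k\ell}|$ is the same for all $\ell\ge k/2$. The next proof replaces the alternative by its projection, which has almost the same curves but is indistinguishable from isotropy.

**Proposition 1.** *Let $E$ have $O(L)$ axes. Let $n$ be an axis and $f$ an even zero-mean polynomial of degree at most $L$, where $E,n,f$ may depend on $L$. Suppose that*
$$\|f\|_0=\varepsilon,\qquad\|f\|_s\le1/\log L,\qquad L^4\sum_kf_k^4\nu_k(n)^4\to0.$$
*If $\eta\ge\varepsilon L^\gamma$ for a fixed $\gamma>0$, then $R_L(E,\varepsilon,\eta)\to1$.*

*Proof.* Let $\tilde f=\sum\varsigma_kf_k\phi_k$ with independent uniform signs $\varsigma_k$. Then $1+\tilde f\in\mathcal G(\varepsilon)$ for large $L$. Let $\mathbb Q_1,\mathbb Q_2,\mathbb Q_3$ be the mixtures over the signs of the Gaussian laws with respective multipole covariances
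$$I+\tilde f(J_n/\ell),\qquad I+\mathsf T^n_\ell\tilde f,\qquad I+D_\ell,\quad\text{where }D_\ell=\sum_k\varsigma_kf_k\Pi T^n_{k\ell}.$$

By (5), the first two perturbations have operator norm $O(\|f\|_s)$. For fixed signs, the Kullback–Leibler divergence between the first two laws is thus at most $C\|f\|_s^2\sum_\ell N_\ell\ell^{-2}\to0$. Hence $\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\to0$.

By the Cauchy–Schwarz inequality, $x:=\sum f_k^2\nu_k^2=o(L^{-3/2})$. The operator $D=\bigoplus D_\ell$ satisfies $\|D\|^2\le CLx$ and $\|D\|_F^2\le CL^2x$. For an independent copy $D'$, it follows that $\|DD'\|_F^2\le CL^3x^2\to0$. By (4), (6) and $\cosh z\le e^{z^2/2}$,
$$1+\chi^2(\mathbb Q_3,\mathbb P_0)\le\exp\Big(CL^4\sum_kf_k^4\nu_k^4+o(1)\Big)\to1.$$

The difference $\mathsf T_\ell^n\tilde f-D_\ell$ is orthogonal to all $T^{e_i}_{j\ell}$, and hence to every function of every $J_{e_i}$. Generate $\mathbb Q_2$ and $\mathbb Q_3$ from the same signs and the same isotropic field. For each value of each curve, the two trace terms in (8) then coincide, and $w_\ell\le\varepsilon$. The two values differ by at most $C_p\varepsilon$ in $L^p$.

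There are $O(L^3)$ values. Taking $p>3/\gamma$, we see that the two families of curves are within distance $\eta$ with probability tending to one. Consequently, uniformly in $\mathcal R$, the risk is at least
$$\mathbb Q_3(\mathbf Z_L\in\mathcal R)+\mathbb Q_2(\operatorname{dist}(\mathbf Z_L,\mathcal R^c)\le\eta)-o(1)\ge1-o(1).$$
The empty region has risk one. ∎

**General upper bound.** The test uses linear combinations of the Legendre scores about different axes.

**Proposition 2.** *Let $r$ be fixed, $a\ge1/4$ and $K=\lfloor L^{1/(s+a)}\rfloor$. Suppose that vectors $v_{ki}\in\mathbb R^r$, $k\le K$, $i\le r$, satisfy*
$$|v_{ki}|\le CK/k,\qquad v_{ki}^{\mathsf T}G_kv_{ki}\le C.\tag{10}$$
*Put $\lambda_{ki}(n)=\sum_jv_{kij}P_k(n\cdot e_j)$ and $\lambda_k=(\sum_i\lambda_{ki}^2)^{1/2}$, and suppose that*
$$\sup_n\sum_{k\le K}\lambda_k(n)^{-4}\le K^{4a+o(1)}.\tag{11}$$
*Then $R_L(E,L^{-b},\eta)\to0$ for $0<b<s/(s+a)$ and $\eta\le L^{-1/(s+a)}$.*

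*Proof.* Define
$$W_{ki}=\sum_jv_{kij}S^{e_j}(\phi_k),\qquad\omega_k(n)=\frac{\lambda_k(n)^{-2}}{(\sum_{k'\le K}\lambda_{k'}(n)^{-4})^{1/2}},$$
$$Q(n)=\sum_{k,i}\omega_k(n)\big(W_{ki}^2-\mathbb E_0W_{ki}^2\big).$$
By (7), these expressions make sense for arbitrary curves. Let $\mathcal N$ be a $1/L$-net of $\mathbb S^2$ with $O(L^2)$ points. The test rejects if $\max_{\mathcal N}Q>L^{2\gamma}$, where $\gamma>0$ is chosen below. Write $\langle x,y\rangle_\omega=\sum\omega_kx_{ki}y_{ki}$, and note that $\sum\omega_k^2=1$.

*Linear combinations.* Fix $s'\in(2,s)$. For a unit vector $z=(z_{ki})$,
$$z\cdot W=\sum_jS^{e_j}(h_j)=S(A(z)),\qquad h_j=\sum_{k,i}z_{ki}v_{kij}\phi_k.$$
By (10), $\|h_j\|_1\le CK$ and $\|h_j\|_{s'}\le CK^{s'}$. Lemma 1 and (10) give
$$\Big|A_\ell(z)-\sum_j\mathsf T_\ell^{e_j}h_j\Big|\le CK^{s'}/\ell,\qquad\Big|\sum_j\mathsf T_\ell^{e_j}h_j\Big|\le C.\tag{12}$$
Also, $\int(1-x^2)h_j'^2\,dx\le CK^2$ and $\|h_j'\|_\infty\le CK^3$. The Cauchy–Schwarz inequality on $|x|\le1-K^{-3}$ yields $\int|h_j'|\le CK\sqrt{\log K}$. Therefore, changing the curves by at most $2\eta$ changes $W$ by at most $C\sqrt{\log L}$ in Euclidean norm.

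*Null hypothesis.* Write $W^0=\sum_\ell X_\ell$, with independent centred contributions from the multipoles. By Lemma 2 and (12),
$$\|z\cdot X_\ell\|_{L^p}\le C_p\kappa_\ell,\qquad\kappa_\ell=L^{-1}\sqrt{N_\ell}\,(1+K^{s'}/\ell).$$
As $K^{s+1/4}\le L$, one has $\sum\kappa_\ell^2\le C$ and $K\sum\kappa_\ell^4\le C$. In particular, $\|z\cdot W^0\|_{L^p}\le C_p$. Now
$$Q^0(n)=\sum_{\ell\ne\ell'}\langle X_\ell,X_{\ell'}\rangle_\omega+\sum_\ell\big(\|X_\ell\|_\omega^2-\mathbb E\|X_\ell\|_\omega^2\big).$$
By decoupling (Vershynin 2018, Section 6.1), the first sum has $L^p$ norm at most $4\|\langle W^0,W'\rangle_\omega\|_{L^p}$, where $W'$ is an independent copy of $W^0$. Conditioning on $W'$ bounds this by $C_p\|(\sum\omega_k^2W_{ki}'^2)^{1/2}\|_{L^p}\le C_p$.

The second sum has independent centred terms of norm at most $C_p\sqrt K\kappa_\ell^2$, so its norm is also bounded. Taking $p$ large, we obtain, with probability tending to one,
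$$\max_{\mathcal N}|Q^0|\le L^\gamma,\qquad\max_{k,i}|W^0_{ki}|\le L^\gamma.\tag{13}$$
On this event, $|\langle W^0,\zeta\rangle_\omega|\le\sqrt rL^\gamma|\zeta|$ for every $\zeta$. For large $L$, the test therefore accepts all curves within distance $2\eta$ of $\mathbf Z_L^0$.

*Alternative.* Let $\rho=\|f\|_0\ge L^{-b}$ and $B=\log L+K^{s'}\rho$. By (4), (9) and (12), the trace term in (8) for $A(z)$ is $z\cdot\mu+O(B)$, uniformly in $z$, where
$$\mu_{ki}=L_kf_k\lambda_{ki}(n),\qquad L_k=(2V_L)^{-1/2}\sum_{k/2\le\ell\le L}N_\ell\asymp L.$$
For the coordinate $W_{ki}$, one has $w_\ell\le CKk^{-1/2}(\rho+1/\ell)$. By (8), the vector of remainders has root mean square length $O(K\rho\sqrt{\log K})=O(B)$. Hence all curves within distance $2\eta$ of $\mathbf Z_L$ give
$$W=W^0+\mu+\zeta,\qquad|\zeta|=O_{\mathbb P}(B),$$
uniformly over these curves and over the alternatives.

Let $n'\in\mathcal N$ be nearest to $n$, and use the weights $\omega(n')$. The function $\lambda_k$ has Lipschitz constant $O(K)$, while $\lambda_k\ge K^{-a-o(1)}\gg K/L$ by (11). Thus $\lambda_k(n')\le2\lambda_k(n)$. Moreover, $\sum_{k>K}f_k^2\le K^{-2s}=o(\rho^2)$. It follows that
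$$\|\mu\|_\omega\ge L\rho K^{-a-o(1)}\ge\rho K^{s-o(1)}\ge L^{2\gamma}B$$
for a sufficiently small $\gamma>0$, because $s'<s$ and $b<s/(s+a)$. Finally, $\langle W^0,\mu\rangle_\omega=O_{\mathbb P}(\|\mu\|_\omega)$. Together with (13), this gives
$$Q(n')=Q^0(n')+2\langle W^0,\mu+\zeta\rangle_\omega+\|\mu+\zeta\|_\omega^2=(1+o_{\mathbb P}(1))\|\mu\|^2_\omega.$$
The right-hand side exceeds $L^{2\gamma}$ with probability tending to one. ∎

**Proof of Theorem 2.** The risk is monotone in $\varepsilon$, so in (a) we may assume that $b<2$. Put $\varepsilon=L^{-b}$. Let $K=L^{b/s+o(1)}$ be the largest power of two with $(2K)^s\varepsilon\le1/\log L$.

The operators $T^n_{k\ell}$ lie in an irreducible representation of dimension $2k+1$, see Appendix A. By Schur's orthogonality relations, $\int\nu_k^2\,d\sigma\le r/(2k+1)$. Hence there is $n$ such that $\nu_k(n)^2\le Cr/K$ for at least half of the even $k\in[K,2K)$. Let $f$ have equal coefficients at these degrees, no other terms, and $\|f\|_0=\varepsilon$. Then
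$$L^4\sum f_k^4\nu_k^4\le CL^4\varepsilon^4r^2K^{-3}\le L^{4+2\beta-b(4+3/s)+o(1)}\to0,$$
and Proposition 1 proves (a).

The lower bound in (b) is (a) with $\beta=0$. For the upper bound, let $\alpha=c_0L^{-1/(s+3/4)}$ and apply Proposition 2 with $a=3/4$ and
$$v_{k1}=(1,0,0),\qquad v_{k2}=\frac{(-1,1,0)}{k\alpha},\qquad v_{k3}=\frac{(-1,0,1)}{k\alpha}.$$
By Bernstein's inequality on great circles, $u(x)=P_k(n\cdot x)$ satisfies $\|\nabla^2u\|\le k^2$. In particular, $2(1-P_k(\cos\alpha))\le k^2\alpha^2$, which gives (10).

Put $\mathcal E=u^2+k^{-2}|\nabla u|^2$. We claim that $\|\nabla^2u\|\le Ck^2\sqrt{\mathcal E}$. At angular distance $\theta$ from $n$, the Hessian has eigenvalues $u_{\theta\theta}$ and $u_\theta\cot\theta$, with sum $-k(k+1)u$. This proves the claim if $k\sin\theta\ge1/2$. Otherwise $|u|\ge1/2$, and the claim follows from Bernstein's inequality.

Hence $|\nabla\mathcal E|\le Ck\mathcal E$, so $\mathcal E\le C\mathcal E(e_1)$ within distance $1/k$ of $e_1$. By Taylor's formula, the vector $(\lambda_{ki}(n))_i$ differs from $(u,k^{-1}\nabla u)(e_1)$ by at most $Cc_0\sqrt{\mathcal E(e_1)}$. For small $c_0$, (3) gives $\lambda_k(n)^2\ge c/k$. This proves (11). ∎

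**Proof of Theorem 3.** Let $E$ satisfy the conclusions of Theorem 4 below, with $e_i\ne\pm e_j$ for $i\neq j$. Take the standard basis vectors as $v_{ki}$. Then (15) and Proposition 2 give the upper bound. For $r\ge14$, the lower bound is Theorem 2(a).

Let $r<14$ and $s/(s+a_r)<b<1$. Choose $\varepsilon$ and $K$ as in the proof of Theorem 2(a). By (1), $G_k\to I$, so $\nu_k\le2\lambda_k$ for large $k$. By (14), there are $k\in[K,2K)$ and $n$ with $\nu_k(n)\le K^{-a_r+o(1)}$. Then
$$L\varepsilon\nu_k(n)\le L^{1-b(1+a_r/s)+o(1)}\to0,$$
and Proposition 1 applies to $f=\varepsilon\phi_k$. Larger $b$ follow by monotonicity. ∎

**Remark 3.** If the axis is known to be $e_1$, the same proofs with $\lambda_k=\nu_k=1$ give the classical exponent $s/(s+1/4)$. This exceeds $b_\beta$ whenever $\beta<4/(4s+1)$. At the tolerances in Theorem 2(a), recovering the known-axis exponent therefore requires polynomially many axes.

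## 5 Near-common zeros of zonal harmonics

This section proves the estimate that determines $a_r$. Here
$$\lambda_k(n)=\Big(\sum_{i=1}^rP_k(n\cdot e_i)^2\Big)^{1/2},$$
and probabilities refer to independent uniform axes $e_1,\dots,e_r$.

**Theorem 4.** *Let $r\ge3$. For almost every $E$, with $k$ running over positive even integers,*
$$\min_{K\le k<2K}\ \min_n\lambda_k(n)=K^{-\frac12-\frac3{r-2}+o(1)}\quad\text{as }K=2^j\to\infty,\tag{14}$$
$$\sup_n\sum_{k\le K}\lambda_k(n)^{-4}\le K^{4a_r+o(1)}\quad\text{as }K\to\infty.\tag{15}$$

**Lower bound in (14).** For dyadic $K\ge2$ and $\delta\le1$, let
$$M(K,\delta)=\sup_n\#\{k\in[K,2K):\lambda_k(n)\le\delta K^{-1/2}\}.$$
For small $\delta$, (3) gives $|\partial_\theta P_k(\cos\theta)|\ge c\sqrt K$ wherever $|P_k(\cos\theta)|\le\delta K^{-1/2}$. Every such $\theta$ is thus within $C\delta/K$ of a zero.

Take a $\delta/K$-net with $O(K^2/\delta^2)$ points. For one net point and one degree, the probability that all $r$ axes are within $C\delta/K$ of the nodal circles is $O(\delta^r)$. Hence $\mathbb EM\le CK^3\delta^{r-2}$. This also holds for the remaining $\delta$, because $M\le K$.

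For each $\gamma>0$, the sum of $(K/\delta)^{-\gamma}M/(K^3\delta^{r-2})$ over dyadic $K,\delta$ therefore has finite mean. Almost surely,
$$M(K,\delta)\le C_{E,\gamma}(K/\delta)^\gamma K^3\delta^{r-2}.\tag{16}$$
As $M$ is an integer, no $\lambda_k$ vanishes, and $M=0$ unless $\delta\ge K^{-3/(r-2)-o(1)}$. This is the lower bound in (14).

**Proof of (15).** Grouping the terms by size gives
$$\sum_{K\le k<2K}\lambda_k(n)^{-4}\le K^3+16K^2\sum_\delta M(K,\delta)\delta^{-4}.$$
Only $O(\log K)$ values of $\delta$ contribute. Since $4a_r=2+\max\{1,12/(r-2)\}$, it suffices to show that
$$M(K,\delta)\delta^{-4}\le K^{\max\{1,\,12/(r-2)\}+o(1)}.\tag{17}$$
For $r\le6$, (16) bounds the left-hand side by $K^{3+o(1)}\delta^{r-6}$. The lower bound on $\delta$ then gives (17).

For $r\ge7$, we show that the degrees counted by $M$ are far apart. For large $K$, only $\delta\ge K^{-2/3}$ contribute. Suppose that $k$ and $k+q$ are counted for the same $n$, and let $\theta_i$ be the angle between $n$ and $e_i$.

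If $\sin\theta_i>\sqrt\delta$, the error term in (2) is $O(\delta)$. The cosines in (2) are then $O(\delta)$ for both degrees. Subtracting their phases, we find that, for every $i$,
$$|\sin q\theta_i|\le C\delta\qquad\text{or}\qquad\sin\theta_i\le\sqrt\delta.$$
With larger constants, these conditions persist when $n$ moves by $\delta/q$. For fixed $n$ and $i$, they have probability $O(\delta)$. A $\delta/q$-net shows that some $n$ satisfies them for all $i$ with probability $O(q^2\delta^{r-2})$.

The sum over $q\le K^{-\gamma}\delta^{-(r-2)/3}$ is $O(K^{-3\gamma})$, which is summable over the relevant dyadic $K,\delta$. By the Borel–Cantelli lemma, eventually
$$M\le1+K^{1+\gamma}\delta^{(r-2)/3}.$$
If $M>0$, the second term is eventually at least one. Thus $M\delta^{-4}\le2K^{1+\gamma}\delta^{(r-14)/3}$. For $r\ge14$, this is at most $2K^{1+\gamma}$. For $r<14$, it is at most $K^{12/(r-2)+\gamma+o(1)}$. This proves (17).

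**Upper bound in (14).** We use the second moment method, as is customary in metric Diophantine approximation. Fix $0<\gamma<1$, define $\delta$ by $K^3\delta^{r-2}=K^\gamma$, and put $w=\delta/K$. Let $\chi$ be the indicator of the interval $\mathcal B=\{|x|\le1-1/(2r)\}$.

Let $k\in[K,2K)$. For every $j$ such that $\cos\frac{(4j-1)\pi}{4k+2}$ lies in $\mathcal B$ at distance at least $1/K$ from its ends, (2) provides a zero $\cos\vartheta_{kj}$ of $P_k$ with
$$\vartheta_{kj}=\frac{(4j-1)\pi}{4k+2}+O(K^{-2}).\tag{18}$$
Let $\mathcal X_k$ be the set of these zeros. Partition $\mathcal B$ into intervals of length $\asymp1/K$, each containing one point of $\mathcal X_k$. Make all choices symmetric about zero.

Shrink each interval towards its zero by the factor $\delta$. Let $F_k$ equal $1/\delta$ on the shrunken intervals and zero elsewhere. Then $F_k$ is even, and the primitive of $F_k-\chi$ is $O(1/K)$. By (1), $|P_k|\le C\delta K^{-1/2}$ on the support of $F_k$.

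With $\operatorname{Av}$ denoting the average over even degrees in $[K,2K)$, set
$$X=\operatorname{Av}_k\int\prod_{i=1}^rF_k(n\cdot e_i)\,d\sigma(n),\qquad X_0=\int\prod_{i=1}^r\chi(n\cdot e_i)\,d\sigma(n)\ge\frac12.$$
If $X>0$, then $\lambda_k(n)\le C\delta K^{-1/2}$ for some $k,n$. Since $\gamma$ is arbitrary, it suffices to prove that $\mathbb E(X-X_0)^2$ is summable over dyadic $K$.

For $n,n'$ at angular distance $d$, put $(H*H')(d)=\int H(n\cdot e)H'(n'\cdot e)\,d\sigma(e)$. Let $\|\cdot\|_*$ be the $L^r$ norm with respect to $\frac12\sin d\,\mathrm dd$ and the average over $k,k'$. By independence of the axes,
$$\mathbb E(X-X_0)^2=\|F_k*F_{k'}\|_*^r-2\|F_k*\chi\|_*^r+\|\chi*\chi\|_*^r.\tag{19}$$
We show that the first two convolutions are close to the third.

Given $n\cdot e=\cos\theta\in\mathcal B$, the variable $n'\cdot e$ has the arcsine density $p$ between $x_\pm=\cos(\theta\mp d)$. This interval has half-length $z=\sin\theta\sin d\asymp\sin d$, and
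$$p(x)\le\big(z\operatorname{dist}(x,\{x_-,x_+\})\big)^{-1/2}.\tag{20}$$

*The range $\sin d\ge1/K$.* Split $p$ at the height $\sqrt{K/z}$. The lower part has variation at most $4\sqrt{K/z}$. Integration by parts bounds its integral against $F_{k'}-\chi$ by $C(Kz)^{-1/2}$.

By (20), the upper part is supported within $1/K$ of $x_\pm$. This set meets $O(1)$ shrunken intervals, each of length $\asymp w$. Using (20) on them, we obtain
$$\Big|\int(F_{k'}-\chi)p\,dx\Big|\le\frac{C\{\Psi(x_-)+\Psi(x_+)\}}{\sqrt{K\sin d}},\qquad\Psi(x)=1+\big(K\operatorname{dist}(x,\mathcal X_{k'})+\delta\big)^{-1/2}.$$
Since $r>2$ and $\mathcal X_{k'}\subset\mathcal B$, the mean of $\Psi(\cos t)^r$ over any $t$-interval of length $1/K$ is $O(\delta^{1-r/2})$. In the present range,
$$(K\sin d)^{-r/2}\sin d\le K^{-3/2}(\sin d)^{-1/2},$$
and the right-hand side varies by a bounded factor on such intervals. Minkowski's inequality in $\theta$ gives, for $H=F_k$ or $H=\chi$,
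$$\int_{\sin d\ge1/K}|H*(F_{k'}-\chi)|^r\sin d\,\mathrm dd\le CK^{-3/2}\delta^{1-r/2}=CK^{-\gamma/2}.\tag{21}$$

*The range $\sin d<1/K$.* Convolutions involving $\chi$ are bounded by one, so they contribute $O(K^{-2})$. For $F_k*F_{k'}$, evenness allows us to assume that $d\le2/K$.

Consider one shrunken interval of each function, and put $h=|\vartheta_{kj}-\vartheta_{k'j'}|$. Their contribution vanishes unless $d\ge h-Cw$. In that case it is at most
$$CK^{-2}(d+w)^{-1/2}(|d-h|+w)^{-1/2}.$$
For $d\ge w$, this follows from (20). For $d<w$, it follows by bounding the conditional probability of the second interval by one. The $L^r(\sin d\,\mathrm dd)$ norm of the contribution is therefore at most
$$CK^{-2}\big((h+w)w\big)^{1/r-1/2}.$$

Let $\Gamma=\gcd(2k+1,2k'+1)$. By (18), $h\le t$ implies
$$|(4j-1)(2k'+1)-(4j'-1)(2k+1)|\le C(K^2t+1).$$
The integer inside the modulus is a multiple of $\Gamma$, and each of its values is taken by $O(\Gamma)$ pairs $(j,j')$. Hence $O(K^2t+\Gamma)$ pairs have $h\le t$.

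Sum over dyadic $t$ between $w$ and $C/K$. On the present range, the norm of $F_k*F_{k'}$ is at most
$$C\sum_t(t+\Gamma K^{-2})(tw)^{1/r-1/2}\le CK^{-1}(w/K)^{1/r-1/2}+C\Gamma K^{-2}w^{2/r-1}.$$
Its $r$th power is at most $CK^{-2}\delta^{1-r/2}+C\Gamma^rK^{-r-2}\delta^{2-r}$. Also, $\operatorname{Av}_{k,k'}\Gamma^r\le C\sum_{q\le4K}q^{r-2}\le CK^{r-1}$. The total contribution of this range is thus
$$O\big(K^{-2}\delta^{1-r/2}+K^{-3}\delta^{2-r}\big)=O(K^{-\gamma/2}).$$

Together with (21), this shows that $F_k*F_{k'}$ and $F_k*\chi$ are within $CK^{-\gamma/(2r)}$ of $\chi*\chi$ in $\|\cdot\|_*$. By (19),
$$\mathbb P(X=0)\le4\,\mathbb E(X-X_0)^2\le CK^{-\gamma/(2r)}.$$
The Borel–Cantelli lemma completes the proof of Theorem 4. ∎

## 6 Conclusion

This paper determines the cost of replacing the known axis in the tests of Khan and Olenko by a list of preselected axes. Three axes are necessary for consistency, and three suffice for the CUSUM test. For $s>2$ and the stated tolerances, the exact separation exponent is found for almost every list of at least three axes. With fewer than fourteen axes, it is set by a single Legendre component that nearly vanishes at all of them. From fourteen axes on, it is set by profiles spread over many degrees.

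Several questions remain open. It is not known whether an exceptional fixed configuration of fewer than fourteen axes has index $3/4$. The subpolynomial factors in the rates, the case $s\le2$ and the rates at zero tolerance are also not determined here.

## Appendix A. Proof of Lemma 1

Under conjugation by rotations, the operators on the complexification of $\mathcal H_\ell$ split into orthogonal irreducible components $\mathcal V_0,\dots,\mathcal V_{2\ell}$, with $\dim\mathcal V_k=2k+1$. Polynomials of degree at most $k$ in the angular momentum lie in $\mathcal V_0\oplus\dots\oplus\mathcal V_k$.

Each component has exactly one line of vectors fixed by rotations about $e$. Counting dimensions, the fixed vectors in this sum are exactly the polynomials in $J_e$ of degree at most $k$. Hence $T^e_{k\ell}$ is a fixed unit vector in $\mathcal V_k$. A rotation taking $e$ to $n$ takes it to $T^n_{k\ell}$, and the corresponding matrix coefficient is the zonal function $P_k(n\cdot e)$. This proves (4).

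For $D\ge2$, let $I+H$ be the Gram matrix of $\phi_0,\dots,\phi_D$ under the uniform distribution on $\{m/\ell\}$. The Kolmogorov distance between this distribution and $dx/2$ is $O(1/\ell)$. By (1),
$$|H_{jk}|\le\frac C\ell\int_{-1}^1|(\phi_j\phi_k)'|\,dx\le\frac{CD}\ell\int_0^\pi\frac{d\theta}{\sin\theta+1/D}\le\frac{CD\log D}\ell.$$
Thus $\|H\|_F\le CD^2\log D/\ell$.

We claim that the left-hand side of (5) is at most $C\|H\|_F\|f\|_0$ when $\deg f\le D$. If $\|H\|_F\ge1/2$, this follows from the triangle inequality.

Otherwise, $I+H$ is nonsingular, so $D\le2\ell$. Its upper triangular Cholesky factor $I+Y$ expresses the $\phi_k$ in terms of the $t_j$. The identity $Y+Y^{\mathsf T}+Y^{\mathsf T}Y=H$ gives
$$\sqrt2\,\|Y\|_F\le\|H\|_F+\|Y\|_F^2.$$
By continuity of the factor along $I+uH$, $0\le u\le1$, the norm $\|Y\|_F$ does not exceed the smaller root of this quadratic. Hence $\|Y\|_F\le\sqrt2\|H\|_F$, which proves the claim.

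Splitting a general $f$ into dyadic blocks of degrees gives (5), because $\sum_{D=2^j}D^{2-s}\log D<\infty$. ∎

## Appendix B. Proof of Lemma 2

Write $y=\sqrt Nz/|z|$ with a standard Gaussian vector $z$. For traceless symmetric $B$, one has $y^{\mathsf T}By=\mathbb E(z^{\mathsf T}Bz\mid y)$. Jensen's inequality and Gaussian moment bounds therefore show that, for every symmetric $B$, the variable $y^{\mathsf T}By-\operatorname{tr}B$ is centred with $L^p$ norm at most $C_p\sqrt N|B|$.

Take $B=\Sigma^{1/2}A\Sigma^{1/2}$ and put
$$t=\operatorname{tr}B=\operatorname{tr}(A\Delta),\qquad U=y^{\mathsf T}By-t,\qquad v=y^{\mathsf T}\Delta y/N.$$
The ratio in the lemma equals $(t+U)/(1+v)$, so
$$R=(U-y^{\mathsf T}Ay)-tv+\frac{tv^2-Uv}{1+v}.$$
The inequality $|\sqrt{1+x}-1|\le|x|$ gives $|B-A|\le Cw$. Moreover, $1+v\ge c$ and
$$|t|\le N|A||\Delta|\le Nw,\qquad\|U\|_{L^p}\le C_p\sqrt N|A|,\qquad\|v\|_{L^p}\le C_p|\Delta|/\sqrt N.$$
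The first two terms of $R$ are thus centred with $L^p$ norm $O(\sqrt Nw)$. By Hölder's inequality, the last term has $L^p$ norm $O(w)$. ∎
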